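# A Structural Equation Is Worth Two Instruments

Claude

*Autonomous unpublished manuscript*

### *Minimax Inference on Least-Squares IV Functionals with Covariates*

**Abstract.** Least-squares solutions make instrumental variable analysis possible without a structural equation. We ask how many additional instruments this costs. With a finite-valued treatment and instrument and continuous covariates, the first stage can lose rank on a submanifold of covariate values that no small perturbation removes. We find the minimax rate in this situation as a function of the number $k$ of spare instrument values. Root-$n$ estimation is possible if and only if $k\ge4$. For every $k$, the rate under a structural equation equals the rate with $k+2$ spare values and no structural equation. Debiasing a smoothed pseudoinverse attains the unrestricted rate and yields valid Wald intervals.

## 1 Introduction

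Let $D$ be a treatment with $q$ values, $I$ an instrument with $p$ values, and $V$ a vector of continuous covariates. The usual route to the effect of $D$ on an outcome $Y$ is a *structural equation*,
$$Y=h(D,V)+U,\qquad \mathbb E[U\mid I,V]=0. \tag{1}$$
With $X=(D,V)$, $Z=(I,V)$, $T_Ph=\mathbb E[h(X)\mid Z]$ and $r_P=\mathbb E[Y\mid Z]$, it says that $T_Ph=r_P$.

Shen et al. (2026) show how to proceed when this equation has no solution. For a linear functional with Riesz representer $a_P$, they target its value $\Psi(P)=\langle a_P,T_P^\dagger r_P\rangle$ at the minimum-norm least-squares solution. Split $r_P=r_{P,\parallel}+r_{P,\perp}$ orthogonally with $r_{P,\perp}\in\ker T_P^*$, and $a_P=a_{P,\parallel}+a_{P,\perp}$ with $a_{P,\perp}\in\ker T_P$. Their root-$n$ theory replaces (1) by two conditions:

**(A1)** $r_{P,\parallel}\in\operatorname{range}(T_P)$ and $a_{P,\parallel}\in\operatorname{range}(T_P^*)$.

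**(A2)** If $r_{P,\perp}\ne0$, then $a_{P,\parallel}\in\operatorname{range}(T_P^*T_P)$. If $a_{P,\perp}\ne0$, then $r_{P,\parallel}\in\operatorname{range}(T_PT_P^*)$.

As they note, both are automatic in finite dimensions. Continuous covariates make the problem infinite-dimensional, and two questions arise.

- **Whether the remaining conditions are restrictions.** The objection to (1) is that an arbitrarily small change in $P$ can destroy it. Do (A1) and (A2) hold for generic $P$?
- **The price of dropping the structural equation.** When they fail, how well can $\Psi$ be estimated, and how many more instruments would make up for the loss of (1)?

We answer both in terms of $k=|p-q|$. The first stage is a $p\times q$ matrix depending on $V$. Generically it either has full rank everywhere or loses rank on a set of codimension $k+1$. The latter occurs on an open set of distributions whenever $\dim V>k$. For example, it occurs when the effect of a binary instrument on treatment changes sign across covariate values, a pattern that Słoczyński (2020) documents in published applications.

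When rank is lost, generically (A1) holds if and only if $k\ge2$, and both conditions hold if and only if $k\ge4$. For a binary treatment and smoothness $s\ge1+\dim(V)/2$, the minimax rates are as follows.

| Instrument values | $k$ | Without (1) | With (1) |
|---|---|---|---|
| 2 | 0 | $n^{-(s-1)/(2s+1)}$ | $n^{-(s+1)/(2s+3)}$ |
| 3 | 1 | $n^{-s/(2s+2)}$ | $\sqrt{\log n/n}$ |
| 4 | 2 | $n^{-(s+1)/(2s+3)}$ | $n^{-1/2}$ |
| 5 | 3 | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| 6 or more | $\ge4$ | $n^{-1/2}$ | $n^{-1/2}$ |

The last column is the previous one shifted by two rows. We prove this for all $p\ge q$.

The shift has a simple source. At distance $x$ from the singular set, the influence function has size $x^{-1}$ under (1). Otherwise it has size $x^{-2}$, because a nonzero residual squares the condition number of least squares (Golub and Wilkinson, 1966). The variances behave like $\int x^{k-2}dx$ and $\int x^{k-4}dx$. This explains the thresholds. Attaining the rates below them requires exploiting cancellation around a singular set that is itself unknown.

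## 2 Setup and Identification

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Let $p,q\ge2$ and $q_*=\min(p,q)$. A $p\times q$ matrix $M$ has singular values $\sigma_1\ge\dots\ge\sigma_{q_*}$, and $\sigma(M)$ is the smallest. Put $K(M)=(M^\dagger)^\top$. For $0<\epsilon\le1$, define
$$J_j(\epsilon)=\int_0^1x^k(x+\epsilon)^{-j}\,dx .$$
As $\epsilon\to0$, this has order $1$, $\log(1/\epsilon)$ or $\epsilon^{k+1-j}$ according as $j$ is less than, equal to or greater than $k+1$. Constants in $\lesssim$ and $\asymp$ may depend on the neighborhood of distributions under study, but not on the distribution within it or on $n$.

**The model.** We observe $W=(Y,I,D,V)$ with $Y\in[0,1]$. To avoid boundary effects, $V$ lies in the torus $\mathbb T^d$, $d\ge1$, and has density $f$. The functional is $h\mapsto\mathbb E\sum_j\gamma_jh(j,V)$ for a fixed $\gamma\ne0$.

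Let $S$ collect the variables $1\{I=i,D=j\}$ and $Y1\{I=i,D=j\}$, and put
$$\theta(v)=\mathbb E[S\mid V=v]=(\pi(v),\nu(v)),$$
a pair of $p\times q$ matrices. Fix an integer $s\ge d/2+1$, so that $s\ge2$. The model $\mathcal P$ consists of all $P$ with $f,\theta\in C^s$, $f>0$ and $0<\nu_{ij}<\pi_{ij}$. We measure distances by the $C^s$ norm of $(f,\theta)$ and write $\mathcal P(P_0,\rho)$ for the ball of radius $\rho$. Every admissible $(f,\theta)$ is realized by a distribution with binary $Y$.

Let $\Delta_I=\operatorname{diag}(\pi\mathbf 1)$ and $\Delta_D=\operatorname{diag}(\pi^\top\mathbf 1)$. In orthonormal coordinates at each $v$, the operator $T_P$ and the functions $r_P,a_P$ become
$$M=\Delta_I^{-1/2}\pi\Delta_D^{-1/2},\qquad b=\Delta_I^{-1/2}\nu\mathbf 1,\qquad a=\Delta_D^{-1/2}\gamma .$$
These are smooth functions of $\theta$, and we also view them as functions of $v$. Set
$$A=ba^\top,\qquad G=a^\top M^\dagger b=\langle A,K(M)\rangle .$$
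For a binary treatment and $\gamma=(-1,1)$, $G$ is the two-stage least squares coefficient given $V=v$.

**Definition 1.** A point $v$ is *weak* if $\sigma(M(v))=0$. It is *essential* if $M(v)$ has rank $q_*-1$, $b(v)\notin\operatorname{range}M(v)$ and $a(v)\notin\operatorname{range}M(v)^\top$. A distribution is *transversal* if, at every $v$, the linear map
$$\mathcal L_v(\xi,L,L')=\partial_\xi M(v)+LM(v)+M(v)L',\qquad \xi\in\mathbb R^d,\ L\in\mathbb R^{p\times p},\ L'\in\mathbb R^{q\times q},$$
is onto $\mathbb R^{p\times q}$.

The matrices $LM+ML'$ form the tangent space at $M$ to the manifold of matrices of the same rank. Transversality therefore says that $M(\cdot)$ crosses these manifolds without tangency. At an essential point neither the primary nor the secondary equation is solvable. For a binary treatment and its average effect, this means that the instrument moves the mean outcome but not the treatment probability. That can result from defiers with heterogeneous effects, or from a failure of exclusion.

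Let $\mathcal P_{\rm strong}$ be the distributions with no weak point, and $\mathcal P_{\rm weak}$ the transversal distributions with an essential weak point.

**Lemma 1 (Generic distributions).** *The sets $\mathcal P_{\rm strong}$ and $\mathcal P_{\rm weak}$ are open, and their union is dense in $\mathcal P$. Every transversal distribution with a weak point is a limit of elements of $\mathcal P_{\rm weak}$. Moreover, $\mathcal P_{\rm weak}\neq\varnothing$ if and only if $d>k$.*

**The target functional.** Since (A1) may fail, we define the target as a Tikhonov limit:
$$\Psi(P)=\lim_{\lambda\downarrow0}\big\langle a_P,(T_P^*T_P+\lambda)^{-1}T_P^*r_P\big\rangle . \tag{2}$$
Under (A1) this is the functional of Shen et al. (2026).

**Lemma 2 (Well-definedness).** *The limit (2) exists at every transversal $P$. It equals $\mathbb E\,G(\theta(V))$ when $k\ge1$. It equals $\mathbb E\sum_j\gamma_jh(j,V)$ when $p\ge q$ and (1) holds with $h\in L^2$.*

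For $k=0$, the limit is a principal value.

**Theorem 1 (When the conditions hold).** *Let $P\in\mathcal P_{\rm weak}$. Then:*

1. *$G(\theta(V))$ is integrable if and only if $k\ge1$.*
2. *(A1) holds if and only if $k\ge2$.*
3. *(A1) and (A2) both hold if and only if $k\ge4$.*

Both conditions hold on $\mathcal P_{\rm strong}$, where $T_P$ has closed range. Hence they hold on an open dense set exactly when $k\ge\min(d,4)$.

**Remark 1 (Arbitrary covariates).** Four spare values suffice without any smoothness. Let $V$ lie in any measurable space, with $\pi$ bounded away from zero. If $k\ge4$, Lemma 4(a) below and Fubini's theorem give $\mathbb E\,\sigma(\pi(V)+B)^{-4}<\infty$ for almost every matrix $B$. Thus (A1) and (A2) hold for all bounded outcomes after almost every small shift and renormalization of the cell probabilities.

There is no such threshold when treatment and instrument are both continuous.

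**Proposition 1.** *Let $D$ and $I$ take values in tori of any positive dimensions. Parametrize $P$ by the density of $Z$, the conditional density of $D$ given $Z$, and $r_P$. Take all three positive and $C^s$, with $r_P<1$. Then (A1) holds only on a meagre set.*

The proofs for this section are in Appendix B.

## 3 Functional bias expansion

The natural score is the linearization of $G$:
$$\chi_P(W)=G(\theta(V))+\nabla G(\theta(V))[S-\theta(V)].$$

**Lemma 3 (The unsmoothed score).** *For transversal $P$, $\chi_P$ is almost surely the score of Shen et al. (2026), evaluated at the pointwise minimum-norm nuisances. If $P\in\mathcal P_{\rm weak}$, then $P(|\chi_P|>x)\asymp x^{-(k+1)/2}$ as $x\to\infty$.*

**Corollary 1.** *Let $P\in\mathcal P_{\rm weak}$ and $k\le2$. For no constants $c_n$ is $n^{-1}\sum_i\chi_P(W_i)-c_n=o_p(n^{(1-k)/(1+k)})$.*

*Proof.* Otherwise, with independent copies $W_i'$, we would have $\sum_i\{\chi_P(W_i)-\chi_P(W_i')\}=o_p(n^{2/(k+1)})$. By Lévy's inequality the largest summand is of the same order. Hence $nP(|\chi_P(W)-\chi_P(W')|>n^{2/(k+1)})\to0$, contradicting Lemma 3. ∎

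So with at most one spare value, the average of this score is inconsistent even when the nuisances are known.

**Smoothing the pseudoinverse.** At matrices of full rank, $K=\nabla\Lambda$, where $\Lambda=\sum_i\log\sigma_i$ is locally integrable. Fix a smooth $\phi$ on $\mathbb R^{p\times q}$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s+k$. With $\phi_\epsilon=\epsilon^{-pq}\phi(\cdot/\epsilon)$, define
$$K_\epsilon=\nabla(\Lambda*\phi_\epsilon),\qquad G_\epsilon=\langle A,K_\epsilon(M)\rangle .$$
For a candidate nuisance function $\vartheta$, let
$$\chi_\epsilon(W;\vartheta)=G_\epsilon(\vartheta(V))+\nabla G_\epsilon(\vartheta(V))[S-\vartheta(V)].$$

**Theorem 2 (Bias and variance).** *Let $P_0$ be transversal, and let $\rho$ and $\epsilon_0$ be small enough. Suppose $P\in\mathcal P(P_0,\rho)$ and $\|\vartheta-\theta\|_\infty\le\delta\le\epsilon\le\epsilon_0$. Then*
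$$|\mathbb E\chi_\epsilon(W;\vartheta)-\Psi(P)|\lesssim\epsilon^{s+k-1}+\delta^2J_3(\epsilon),\qquad \mathbb E\chi_\epsilon(W;\vartheta)^2\lesssim J_4(\epsilon).$$

**Remark 2.** Bounding $|K_\epsilon-K|$ pointwise gives a smoothing bias of order $\epsilon^k$ at best. The extra factor $\epsilon^{s-1}$ comes from cancellation. Transversality lets us trade a shift of $M$ for a shift of $v$, together with changes of basis that do not worsen the singularity. Integrating by parts along such fields is a standard device for conormal distributions (Hörmander, 1985, §18.2). The estimator never has to locate the weak points.

## 4 Nuisance learners

The only nuisance is the regression $\theta=\mathbb E[S\mid V]$. We fit $\hat\theta$ on one sample of size $n$ and evaluate the score on an independent sample of size $n$.

**Condition 1.** For some $\zeta>(s+1)/(2s+1)$, we have $\|\hat\theta-\theta\|_\infty\le\delta_n:=n^{-\zeta/2}$ with probability tending to one, uniformly over the neighborhood considered.

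For bounded responses, a design density bounded above and below, and a regression function in a $C^s$ ball, local polynomials have sup-norm error $O((\log n/n)^{s/(2s+d)})$ with probability tending to one, uniformly (Stone, 1982). They satisfy Condition 1, because $d\le2s-2$ gives
$$\frac{2s}{2s+d}\ge\frac{s}{2s-1}>\frac{s+1}{2s+1}.$$
We use no other property of the learner.

## 5 Debiased inference on the target functional

Let $\hat\Psi_\epsilon$ and $\hat\tau_\epsilon^2$ be the sample mean and variance of $\chi_\epsilon(W_i;\hat\theta)$ on the second sample. They may be defined arbitrarily if $\hat\pi$ is not positive. Put
$$\mathsf R_n(k)=\begin{cases}n^{-(s+k-1)/(2s+k+1)},&k\le2,\\ \sqrt{\log n/n},&k=3,\\ n^{-1/2},&k\ge4.\end{cases}$$
We call $\mathsf R_n$ the *minimax rate* over a class if two statements hold. Some estimator has error $O_p(\mathsf R_n)$ uniformly over the class. And for some $\kappa>0$ and all large $n$, every estimator errs by at least $\kappa\mathsf R_n$ with probability at least $1/4$ at some member of the class.

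**Theorem 3 (Rate without a structural equation).** *Let $P_0$ be transversal and have a weak point. For all small $\rho>0$, the minimax rate for $\Psi$ over $\mathcal P(P_0,\rho)$ is $\mathsf R_n(k)$. Under Condition 1 it is attained by $\hat\Psi_\epsilon$ with $\epsilon=n^{-1/(2s+k+1)}$.*

Now suppose $p\ge q$ and that $P_0$ satisfies (1) with $h_0\in C^s$. Let $\mathcal S(P_0,\rho)$ be the members of $\mathcal P(P_0,\rho)$ that satisfy (1) with $\|h-h_0\|_{C^s}\le\rho$. The structural function is thus taken to be as smooth as the rest of the model.

**Theorem 4 (Rate with a structural equation).** *If this $P_0$ is transversal and has a weak point, then for all small $\rho>0$ the minimax rate over $\mathcal S(P_0,\rho)$ is $\mathsf R_n(k+2)$.*

The two theorems apply at the same $P_0$ and concern the same functional. They differ only in whether (1) is imposed on the model.

**Theorem 5 (Asymptotic normality).** *Assume Condition 1 and take $\epsilon=n^{-1/(2s+k+1)}/\log n$. Let $P\in\mathcal P_{\rm weak}$, or let $P\in\mathcal P_{\rm strong}$ with $\operatorname{Var}\chi_P>0$. Then*
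$$\sqrt n\,(\hat\Psi_\epsilon-\Psi(P))/\hat\tau_\epsilon\rightsquigarrow N(0,1).$$
*On $\mathcal P_{\rm weak}$, $\hat\tau_\epsilon^2\asymp J_4(\epsilon)$ with probability tending to one. If $k\ge4$ or $P\in\mathcal P_{\rm strong}$, then $\hat\Psi_\epsilon=n^{-1}\sum_i\chi_P(W_i)+o_p(n^{-1/2})$.*

One Wald interval therefore serves whether or not there are weak points. Its length is within a logarithmic factor of $\mathsf R_n(k)$ when there are, and of order $n^{-1/2}$ when there are not.

**Remark 3 (Comparison with work on inverse problems).** Severini and Tripathi (2012) tie root-$n$ estimability to a range condition. Bennett et al. (2023) and Shen et al. (2026) derive inference from range and source conditions. Here we determine when those conditions hold, and give the optimal rate when they do not. Even for $k\ge4$, the limit theorem of Shen et al. does not cover $\mathcal P_{\rm weak}$: it requires bounded nuisances, and these are unbounded at an essential point. Graham and Rotnitzky (2026) show that the functional can be Hellinger discontinuous in the minimal well-specified model. Our neighborhoods are in the stronger $C^s$ topology, where uniform rates are available.

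**Remark 4 (Comparison with work on small denominators).** Kinal (1980) showed that the degree of overidentification governs which moments of two-stage least squares exist. The codimension count behind Theorem 1 is the same, with covariate variation in the role of sampling noise.

For $p=q=2$, $\Psi$ is the average Wald ratio, which Wang and Tchetgen Tchetgen (2018) study with a nonvanishing first stage. Khan and Tamer (2010) and Ma and Wang (2020) study slow rates and heavy tails caused by small propensity scores.

Closest to Theorem 4 is Graham and Powell (2012), who average random coefficients over nearly singular panel designs. Their singular matrix is observed and their equation holds exactly. Chen and Gao (2026) obtain the rate $n^{-s/(2s+c)}$ for integrals over a submanifold of codimension $c$. Our functional is a singular integral around such a submanifold, and the two exponents agree at $k=1$. To our knowledge, the rates in Theorems 3 and 4 and the shift between them are new.

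## 6 Conclusions

Without covariates, least squares gives up the structural equation at no cost in rate. With continuous covariates and a first stage that loses rank, the cost is exactly two instrument values. Four spare values make the conditions of Shen et al. (2026) generic for any number of covariates. With fewer, inference remains possible after smoothing the pseudoinverse. We have not treated $s<d/2+1$ or adaptation to unknown $s$, and the coverage in Theorem 5 is pointwise.

## Appendix A. Mathematical background

The matrix estimates below are symmetric under transposition, so we prove them for $p\ge q$.

Fix a transversal $P_0$ and write $M_B=M+B$. By compactness, we can choose $\rho,\epsilon_0$ so that the map $\mathcal L_v$ formed from $M_B$ has a uniformly bounded right inverse. This holds for all $v$, all $P\in\mathcal P(P_0,\rho)$ and all $|B|\le\epsilon_0$. We also take $f$, $\nu_{ij}$ and $\pi_{ij}-\nu_{ij}$ to be uniformly bounded below.

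### A.1 The size of the weak region

**Lemma 4.**

(a) *For fixed $C_0$, $\operatorname{Leb}\{|B|\le C_0:\sigma(N+B)\le t\}\lesssim t^{k+1}$ uniformly over matrices $N$.*

(b) *$\operatorname{Leb}\{v:\sigma(M_B(v))\le t\}\lesssim t^{k+1}$. Hence $\int(\sigma(M_B)+t)^{-j}dv\lesssim J_j(t)$ for $t\le1$.*

(c) *For some $\kappa>0$, every cube of small side $\epsilon$ contains a ball of radius $\kappa\epsilon$ on which $\sigma(M)\ge2\kappa\epsilon$.*

*Proof.* (a) We use the standard column argument (see Rudelson and Vershynin, 2008). If $\sigma\le t$, some column lies within $\sqrt q\,t$ of the span of the others. That span has codimension at least $k+1$ in $\mathbb R^p$. Integrate over that column first.

(b) The map $\Phi(v,L,L')=(\mathrm{Id}+L)M_B(v)(\mathrm{Id}+L')$ has differential $\mathcal L_v$ at $(v,0,0)$. For small $\kappa$, cover $\mathbb T^d\times\{|L|,|L'|\le\kappa\}$ by finitely many boxes such that, on each, the derivative of $\Phi$ in some $pq$ coordinates stays close to a fixed invertible matrix. After shrinking $\rho$ and $\epsilon_0$, the same boxes work for all $(P,B)$.

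A change of variables in those coordinates gives $\operatorname{Leb}(\Phi^{-1}\mathcal B)\lesssim\operatorname{Leb}(\mathcal B)$ for Borel sets $\mathcal B$. Since $\Phi$ is bounded and $\sigma(\Phi)\le4\sigma(M_B(v))$, the first claim follows from (a). The second follows by integrating the distribution function.

(c) Let $v$ be the center of the cube. Obtain $E$ from $M(v)$ by replacing every singular value by one, so that $\sigma(M(v)+tE)\ge t$. Write $E=\mathcal L_v(\xi,L,L')$ with bounded $(\xi,L,L')$. Then
$$(\mathrm{Id}+tL)M(v+t\xi)(\mathrm{Id}+tL')=M(v)+tE+O(t^2),$$
so $\sigma(M(v+t\xi))\ge t/2$ for small $t$. Take $t$ to be a small multiple of $\epsilon$, and use that $\sigma(M(\cdot))$ is Lipschitz. ∎

### A.2 Derivative bounds and integration by parts

Define
$$\Lambda_t=\tfrac12\sum_i\log(\sigma_i^2+t^2),\qquad H_t=\sum_i(\sigma_i^2+t^2)^{-1}.$$
Then $\partial_t\Lambda_t=tH_t$ and $\nabla\Lambda_t(M)=M(M^\top M+t^2\mathrm{Id})^{-1}$. Call the vector fields $M\mapsto E$ *constant*, and the fields $M\mapsto LM$ and $M\mapsto ML'$ *linear*.

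**Lemma 5.**

(a) *If $F$ is obtained by differentiating $H_t$ along $j$ fixed constant fields and any fixed linear fields, in any order, then $|F|\lesssim(\sigma+t)^{-2-j}$.*

(b) *For $j\ge0$, $|\nabla^jK|\lesssim\sigma^{-1-j}$ and $|\nabla^jK_\epsilon|\lesssim(\sigma+\epsilon)^{-1-j}$. If $\sigma\ge2\epsilon$ and $1\le i\le s+k+1$, then $|\nabla^j(K_\epsilon-K)|\lesssim\epsilon^i\sigma^{-1-j-i}$.*

*Proof.* (a) The function $H_t(M)=\operatorname{tr}(M^\top M+t^2\mathrm{Id})^{-1}$ is rational, so it extends to complex matrices. Consider
$$M'=(\mathrm{Id}+L)(M+E)(\mathrm{Id}+L')$$
with $M$ real and $L,L',E$ complex, where $|L|,|L'|\le\kappa$ and $|E|\le\kappa(\sigma(M)+t)$.

Let $\tilde M=\binom{M}{t\,\mathrm{Id}}$, and define $\tilde M'$ likewise. Then
$$\tilde M'=(\mathrm{Id}+\Gamma)\tilde M(\mathrm{Id}+L'),\qquad \mathrm{Id}+\Gamma=\operatorname{diag}\big(\mathrm{Id}+L,(\mathrm{Id}+L')^{-1}\big)\Big(\mathrm{Id}+\tbinom E0\tilde M^\dagger\Big),$$
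and $|\Gamma|\lesssim\kappa$. Write $\tilde M=O\Sigma$ with $O^\top O=\mathrm{Id}$ and $\Sigma=(M^\top M+t^2\mathrm{Id})^{1/2}$. This gives
$$M'^\top M'+t^2\mathrm{Id}=(\mathrm{Id}+L')^\top\Sigma\,\{O^\top(\mathrm{Id}+\Gamma)^\top(\mathrm{Id}+\Gamma)O\}\,\Sigma(\mathrm{Id}+L').$$
For small $\kappa$, the factor in braces is within $1/2$ of the identity. So $H_t$ is holomorphic at $M'$, and $|H_t(M')|\lesssim(\sigma(M)+t)^{-2}$.

Now $F(M)$ is a mixed partial derivative at zero of $H_t$ composed with the flows $M+zE$, $e^{zL}M$ and $Me^{zL'}$. The composed point has the form $M'$ on a polydisc whose radii have order $\sigma+t$ for the constant fields and order one for the linear fields. Cauchy's estimate proves (a).

(b) By (a),
$$|\nabla^{j+1}\Lambda_t|=\Big|\int_t^\infty x\nabla^{j+1}H_x\,dx\Big|\lesssim(\sigma+t)^{-1-j}.$$
Letting $t\downarrow0$ bounds $\nabla^jK$. Where $\sigma\ge2\epsilon$, we have $K_\epsilon=K*\phi_\epsilon$, and both claims about $K_\epsilon$ follow from this bound, Taylor's theorem and the vanishing moments.

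Where $\sigma<2\epsilon$, write
$$\nabla^jK_\epsilon=(\nabla^{j+1}\Lambda_\epsilon)*\phi_\epsilon+(\Lambda-\Lambda_\epsilon)*\nabla^{j+1}\phi_\epsilon .$$
The first term is $O(\epsilon^{-1-j})$. So is the second, because $|\Lambda-\Lambda_\epsilon|\lesssim\log(1+\epsilon^2/\sigma^2)$, whose average over any ball of radius $\epsilon$ is bounded by Lemma 4(a). ∎

**Lemma 6.** *For $u\in C^s(\mathbb T^d)$, $0\le l\le s-1$, $j\ge0$, $0<t\le1$ and $|B|\le\epsilon_0$,*
$$\Big|\nabla_B^{\,l+j}\int u(v)H_t(M_B(v))\,dv\Big|\lesssim\|u\|_{C^s}J_{2+j}(t).$$

*Proof.* Apply $j$ derivatives directly to $H_t$. For each remaining derivative, in a direction $E$, use the right inverse $\mathcal L_v^*(\mathcal L_v\mathcal L_v^*)^{-1}$ to write
$$E=\partial_\xi M+LM_B+M_BL'.$$
The coefficients $\xi,L,L'$ are bounded in $C^{s-1}$ jointly in $(v,B)$. For smooth $F$ and a $C^1$ amplitude $u(v,B)$, integration by parts in $v$ gives
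$$\partial_E\int uF(M_B)\,dv=\int\{\partial_Eu-\operatorname{div}_v(u\xi)\}F(M_B)\,dv+\int u\,\nabla F(M_B)[LM_B+M_BL']\,dv .$$
Expand $L$ and $L'$ in their entries. The right side becomes a finite sum of integrals of the original form. In each, the amplitude has lost at most one derivative, and $F$ is either unchanged or differentiated along a fixed linear field.

Starting from amplitudes in $C^{s-1}$, we can repeat this $s-1$ times. Lemmas 5(a) and 4(b) bound each resulting integral. ∎

### A.3 Local structure at a weak point

Suppose $M_0=M(v_0)$ has rank $q_*-1$ and $\mathcal L_{v_0}$ is onto. Let $\Pi_L$ and $\Pi_R$ project onto $\ker M_0^\top$ and $\ker M_0$. The space $\mathcal N=\Pi_L\mathbb R^{p\times q}\Pi_R$ has dimension $k+1$.

Write a matrix $M$ near $M_0$ in blocks, with $M_{22}=\Pi_LM\Pi_R$, and let
$$y(M)=M_{22}-M_{21}M_{11}^{-1}M_{12}\in\mathcal N,\qquad \omega=y/|y|.$$
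Then $M-y$ has rank $q_*-1$, and $\nabla y(M_0)[E]=\Pi_LE\Pi_R$. Since $\mathcal L_{v_0}$ is onto, $v\mapsto y(M(v))$ is a $C^s$ submersion at $v_0$. There are therefore $C^s$ coordinates $(y,z)$ on a neighborhood $\{|y|<x_0,|z|<x_0\}$ of $v_0$. By the implicit function theorem, a nearby weak point of the same rank exists for all nearby $P$.

If $v_0$ is essential, put
$$\beta=|\Pi_LA(v_0)\Pi_R|>0,\qquad \omega_0=\Pi_LA(v_0)\Pi_R/\beta,\qquad e=\Delta_I^{1/2}\omega_0\Delta_D^{1/2},$$
all evaluated at $v_0$. We have $\Delta_D^{1/2}\mathbf 1=M_0^\top\Delta_I^{1/2}\mathbf 1$ and $\Delta_I^{1/2}\mathbf 1=M_0\Delta_D^{1/2}\mathbf 1$. So $e$ has zero row and column sums, and moving $\pi(v_0)$ in direction $e$ moves $M_0$ in direction $\omega_0$.

**Lemma 7.** *As $M\to M_0$ with $y\ne0$, we have $\sigma(M)\sim|y|$ and $|y|K(M)=\omega+o(1)$. If $p\ge q$, the projection $\Pi_M$ onto $\operatorname{range}M$ is $\mathrm{Id}-\Pi_L+\omega\omega^\top+o(1)$.*

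*Suppose also that $v_0$ is essential. For all $\vartheta$ close enough to $\theta(v_0)$ with $y\neq0$ and $|\omega-\omega_0|\le1/2$, and all $|e'|\le|e|$,*
$$G(\vartheta)\ge\frac{\beta}{2|y|},\qquad \nabla G(\vartheta)[(e,e')]\le-\frac{\beta}{2|y|^2}. \tag{3}$$

*Proof.* Let $u,w$ be unit singular vectors with $Mw=\sigma u$. Since $\sigma\to0$, $w$ is within $o(1)$ of the line $\ker M_0$, and $u=\Pi_Lu+o(1)$.

The projection onto $\ker(M-y)^\top$ tends to $\Pi_L$. Applying it to $\sigma u=(M-y)w+yw$ gives $\sigma(u+o(1))=yw+o(|y|)$. Also $yww^\top=y+o(|y|)$. Hence $\sigma\sim|y|$ and $uw^\top=\omega+o(1)$. The other singular values stay away from zero, which gives the claims about $K$ and $\Pi_M$.

Differentiating $K=M(M^\top M)^{-1}$ gives $\nabla K[E]=(\mathrm{Id}-\Pi_M)EK^\top K-KE^\top K$. Therefore
$$|y|^2\nabla K[E]=\Pi_LE\Pi_R-2\langle\omega,E\rangle\omega+o(|E|).$$
The derivative of $A$ contributes only $O(1/|y|)$ to $\nabla G$. It follows that
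$$|y|G=\beta\langle\omega,\omega_0\rangle+o(1),\qquad |y|^2\nabla G[(e,e')]=\beta(1-2\langle\omega,\omega_0\rangle^2)+o(1).$$
Finally, $|\omega-\omega_0|\le1/2$ implies $\langle\omega,\omega_0\rangle\ge7/8$. ∎

Let $\mathcal C$ be the part of the coordinate neighborhood where $y\neq0$ and $|\omega-\omega_0|\le1/4$. We take $x_0$ small enough that (3) holds at and near $\theta(v)$ for $v\in\mathcal C$. For nonnegative $F$,
$$\int_{\mathcal C}F(|y|)\,dv\asymp\int_0^{x_0}F(x)x^k\,dx. \tag{4}$$

## Appendix B. Proofs for Section 2

**Proof of Lemma 1.** Transversality and the absence of weak points are open conditions by compactness. Essential points persist by Appendix A.3 and the continuity of ranges among matrices of equal rank. This proves openness.

Transversality is unchanged when $M$ is multiplied on either side by invertible $C^1$ matrix functions, so we may check it for $\pi$. Approximate $\pi$ by a $C^\infty$ function. The map $(v,B)\mapsto\pi(v)+B$ is a submersion. By the transversality theorem (Guillemin and Pollack, 1974, Ch. 2, §3), for almost every $B$ the map $\pi+B$ is transversal to every fixed-rank manifold. Take $B$ small and renormalize. Thus transversal distributions are dense.

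Now let a transversal $P$ have a weak point $v$. The map $\Phi$ of Lemma 4, with $B=0$, is open near $(v,0,0)$. Hence $M(v_0)$ has rank exactly $q_*-1$ for some $v_0$.

The condition $a\notin\operatorname{range}M^\top$ is equivalent to $\gamma\notin\operatorname{range}\pi^\top$. We can achieve it at $v_0$ by replacing $\pi$ with $\pi(\mathrm{Id}+L')$, renormalized, for an arbitrarily small $L'$. This preserves ranks. A small change in $\nu$ then gives $b(v_0)\notin\operatorname{range}M(v_0)$. This proves both density claims.

At an essential point, surjectivity of $\mathcal L_v$ requires $d\ge\dim\mathcal N=k+1$. Conversely, if $d>k$, choose a smooth positive $\pi$ that has rank $q_*-1$ at some $v_0$, with $\mathcal L_{v_0}$ onto. All nearby distributions have a weak point, so by density some belong to $\mathcal P_{\rm weak}$. ∎

**Proof of Lemma 2.** Define
$$Q_t(B)=\int f\,\langle A,\nabla\Lambda_t(M_B)\rangle\,dv,\qquad \dot Q_t(B)=\partial_tQ_t(B)=t\int f\,\langle A,\nabla H_t(M_B)\rangle\,dv . \tag{5}$$
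The expression in (2) is $Q_{\sqrt\lambda}(0)$. Lemma 6 with $l=1$ and $j=0$ gives $|\dot Q_t|\lesssim tJ_2(t)\le1$, so the limit exists.

By Lemma 4(b), $M$ has full rank almost everywhere, and $1/\sigma(M)$ is integrable if $k\ge1$. Dominated convergence gives the second claim. If $p\ge q$, then $T_P$ is injective, so under (1) the Tikhonov solutions converge to $h$ in $L^2$. ∎

**Proof of Theorem 1.** The operator $T_P$ is multiplication by $M(v)$. So (A1) holds exactly when $M^\dagger b$ and $Ka$ are square integrable. These two vectors and $G$ are $O(1/\sigma)$ everywhere. By (3), all three have size at least a constant times $1/|y|$ on $\mathcal C$. Lemma 4(b) and (4) give parts 1 and 2.

If $k\ge4$, then $(M^\top M)^\dagger a$ and $(MM^\top)^\dagger b$ are $O(\sigma^{-2})$, hence square integrable, and (A2) holds.

Let $k\in\{2,3\}$ and, by symmetry, $p>q$. By Lemma 7, $(\mathrm{Id}-\Pi_M)b\ne0$ when $v$ is close to $v_0$ and $\omega$ is nearly orthogonal to $\omega_0$. Thus $r_{P,\perp}\ne0$, and (A2) requires $(M^\top M)^{-1}a\in L^2$. But on $\mathcal C$,
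$$|(M^\top M)^{-1}a|\ge|Ka|^2/|a|\gtrsim|y|^{-2},$$
which is not square integrable by (4). ∎

**Proof of Proposition 1.** Let $\mathcal F_N$ be the set of $P$ whose normal equation has a solution with Lebesgue $L^2$ norm at most $N$. It is closed, by weak compactness and norm continuity of the operators in $P$. It suffices to show that it has empty interior.

Approximate the conditional density $\pi(u\mid i,v)$ by a trigonometric polynomial in $(u,i)$. Let $\psi$ be a cosine of higher frequency in the first coordinate, and perturb the density to $\pi+\eta\psi(i)\psi(u)$ with small $\eta\ne0$. At each $v$, the range of the new operator is the direct sum of the old range and $\mathbb R\psi$. In particular, it does not depend on $\eta$.

Let $c(v)$ be the coefficient of $\psi$ in the projection of $r_P$ on this sum. By adding a small multiple of $\psi$ to $r_P$, we may assume that $c$ is not almost everywhere zero. Every least-squares solution satisfies $\eta\int\psi(u)h(u,v)\,du=c(v)$ almost everywhere. Its norm therefore exceeds $N$ once $\eta$ is small. ∎

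## Appendix C. Proofs for functional bias

**Proof of Lemma 3.** Fix $v$ with $M(v)$ of full rank. The score of Shen et al. is
$$\textstyle\sum_j\gamma_jh(j,V)+Yg(Z)-h(X)g(Z)+r_\perp(Z)\{\alpha^h(X)-g(Z)\}+a_\perp(X)\{\alpha^g(Z)-h(X)\},$$
where the true nuisances satisfy $T_P\alpha^h=g$ and $T_P^*\alpha^g=h$. Given $V=v$, it is an affine function $\ell(S)$.

Their Theorem 1 states that its bias under a law $P'$ is
$$-\langle T_{P'}(h-h_{P'}^\dagger),g-g_{P'}^\dagger\rangle+\langle T_{P'}\alpha^h-g,r_\perp-r_{P',\perp}\rangle+\langle T_{P'}^*\alpha^g-h,a_\perp-a_{P',\perp}\rangle .$$
Apply this to the finite-dimensional problem at $v$, with $P'$ having cell parameter $\theta'$. Each factor is $O(|\theta'-\theta(v)|)$, so $\ell(\theta')-G(\theta')=O(|\theta'-\theta(v)|^2)$. Hence $\ell$ is the linearization of $G$.

The upper tail bound follows from $|\chi_P|\lesssim\sigma^{-2}$ and Lemma 4(b). For the lower bound, let $\varsigma=e_{ID}/\pi_{ID}(V)$. This variable is bounded, and
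$$\mathbb E[\varsigma\mid V]=0,\qquad \mathbb E[S\varsigma\mid V]=(e,e'),\qquad e'_{ij}=e_{ij}\nu_{ij}/\pi_{ij}. \tag{6}$$
By (3), $\mathbb E[|\chi_P|\mid V]\gtrsim|y|^{-2}$ on $\mathcal C$. Since also $|\chi_P|\lesssim|y|^{-2}$ there, $P(|\chi_P|\ge\kappa|y|^{-2}\mid V)\ge\kappa$ on $\mathcal C$ for some $\kappa>0$. Now apply (4). ∎

**Proof of Theorem 2.** Because $\delta\le\epsilon$, the quantity $\sigma+\epsilon$ changes by at most a constant factor along the segment from $\theta(v)$ to $\vartheta(v)$. Write $\sigma=\sigma(M(V))$. Lemma 5(b) and Taylor's theorem give
$$|\chi_\epsilon|\lesssim(\sigma+\epsilon)^{-2},\qquad \big|\mathbb E[\chi_\epsilon\mid V]-G_\epsilon(\theta(V))\big|\lesssim\delta^2(\sigma+\epsilon)^{-3}. \tag{7}$$
Lemma 4(b) turns these into the terms $J_4(\epsilon)$ and $\delta^2J_3(\epsilon)$.

It remains to bound the smoothing bias. As $t\downarrow0$, $\Lambda_t\to\Lambda$ locally in $L^1$. With $Q_t$ as in (5), this gives $\mathbb E\,G_\epsilon(\theta(V))=\lim_{t\downarrow0}(Q_t*\phi_\epsilon)(0)$. Therefore
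$$\mathbb E\,G_\epsilon(\theta(V))-\Psi(P)=(Q_1*\phi_\epsilon-Q_1)(0)-\int_0^1(\dot Q_t*\phi_\epsilon-\dot Q_t)(0)\,dt .$$
The first term is $O(\epsilon^{s+k+1})$, since $Q_1$ has bounded derivatives.

For the second, apply Lemma 6 with $l=s-1$, first with $j=k$ and then with $j=k+2$:
$$|\nabla^{s+k-2}\dot Q_t|\lesssim tJ_{k+2}(t)\lesssim1,\qquad |\nabla^{s+k}\dot Q_t|\lesssim tJ_{k+4}(t)\lesssim t^{-2}.$$
By the vanishing moments of $\phi$, the integrand is at most a constant times $\epsilon^{s+k-2}\min(1,\epsilon^2/t^2)$. Its integral over $t$ is $O(\epsilon^{s+k-1})$. ∎

## Appendix D. Proofs for debiased inference

We condition on the first sample and work on the event in Condition 1. Every $\epsilon$ used below satisfies $\epsilon\gtrsim n^{-1/(2s+1)}/\log n$. Since $s\ge2$ and $J_2(\epsilon)\le1/\epsilon$, it follows that
$$\delta_n=o(\epsilon),\qquad n\epsilon^4\to\infty,\qquad \delta_n^2\sqrt{nJ_2(\epsilon)}\to0. \tag{8}$$
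We also have $J_4(\epsilon)\gtrsim\max(1,\epsilon^{k-3})$, and $J_3^2\le J_2J_4$ by Cauchy–Schwarz. Theorem 2 therefore gives
$$\frac{|\mathbb E\hat\Psi_\epsilon-\Psi(P)|}{\sqrt{J_4(\epsilon)/n}}\lesssim\sqrt{n\epsilon^{2s+k+1}}+o(1). \tag{9}$$

**Proof of Theorem 3.** Let $\epsilon=n^{-1/(2s+k+1)}$, so that $\sqrt{J_4(\epsilon)/n}\asymp\mathsf R_n(k)$. The upper bound follows from (9), the second-moment bound of Theorem 2, and Chebyshev's inequality.

For the lower bound, we use Lemma 1 to choose $P_1\in\mathcal P_{\rm weak}$ in the interior of the ball, with binary $Y$. Work in the coordinates of Appendix A.3 at an essential point of $P_1$.

Fix nonzero smooth bumps $\psi_*,\psi_{**}\ge0$, compactly supported in $\{1/2<|y|<1,\ |\omega-\omega_0|<1/4\}$ and in $\{|z|<x_0\}$ respectively. If there are no $z$ coordinates, take $\psi_{**}=1$. Put $\psi_x=\psi_*(y/x)\psi_{**}(z)$. Then
$$\|\psi_x\|_{C^s}\lesssim x^{-s},\qquad \int\psi_x\asymp\int\psi_x^2\asymp x^{k+1}.$$
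Let $x$ range over the numbers $2^{-l}x_0$ in $[\epsilon,x_0]$. The corresponding supports are disjoint. Define
$$\psi=\frac{\eta}{\sqrt{nJ}}\sum_xx^{-2}\psi_x,\qquad J=\sum_xx^{k-3}\asymp J_4(\epsilon). \tag{10}$$
Since $nJ\gtrsim\epsilon^{-2s-4}$, the coefficient of $\psi_x$ is $O(\eta x^s)$. Thus $\|\psi\|_{C^s}\lesssim\eta$ and $\psi\lesssim\eta|y|^s$.

Let $P_2$ have binary $Y$, the same $f$, and parameter $\theta_2=\theta_1+\psi\cdot(e,0)$. For small $\eta$ it lies in the ball. Its cell probabilities are bounded below, so
$$n\,\mathrm{KL}(P_2,P_1)\lesssim n\int\psi^2\lesssim\eta^2 .$$
Along the segment from $\theta_1(v)$ to $\theta_2(v)$, $y$ changes by $O(\eta|y|)$, so (3) holds throughout. The two Tikhonov integrands agree off the support of $\psi$ and converge uniformly on it. Hence
$$\Psi(P_1)-\Psi(P_2)=\int f\{G(\theta_1)-G(\theta_2)\}\gtrsim\int\psi|y|^{-2}\asymp\eta\sqrt{J/n}\asymp\eta\,\mathsf R_n(k).$$
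For small $\eta$, Pinsker's inequality puts the two laws of the data within total variation $1/2$. Any estimator then errs by at least half this gap, with probability at least $1/4$, under one of them. ∎

**Proof of Theorem 4.** Let $\epsilon\asymp n^{-1/(2s+k+3)}$ with $1/\epsilon$ an integer. Then $\sqrt{J_2(\epsilon)/n}\asymp\mathsf R_n(k+2)$. Equation (1) reads $\nu\mathbf 1=\pi h$, and $\Psi=\int f\gamma^\top h$.

*Upper bound.* We move the weight of the functional away from the weak region while preserving its local moments. Partition the torus into cubes $\mathcal Q$ of side $\epsilon$. With $\kappa$ from Lemma 4(c), let
$$\mathcal A_{\mathcal Q}=\{v\in\mathcal Q:\sigma(M(\hat\theta(v)))\ge\kappa\epsilon\}.$$
By (8), this set contains a ball of radius $\kappa\epsilon$, and $\sigma(M(v))\gtrsim\epsilon$ on it.

Define a weight $\ell$ that vanishes on $\mathcal Q\setminus\mathcal A_{\mathcal Q}$. On $\mathcal A_{\mathcal Q}$, let it be the polynomial of degree less than $s$ such that
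$$\int_{\mathcal A_{\mathcal Q}}\ell u=\int_{\mathcal Q}u\qquad\text{for all polynomials $u$ of degree less than $s$.}$$
Equivalence of norms on polynomials gives $|\ell|\lesssim1$. Moreover, $\ell=1$ except on cubes contained in $\{\sigma(M)\le C\epsilon\}$, for a constant $C$. Taylor expansion of $f\gamma^\top h\in C^s$ on those cubes, with Lemma 4(b), gives
$$\Big|\int(\ell-1)f\gamma^\top h\Big|\lesssim\epsilon^{s+k+1}\lesssim\sqrt{J_2(\epsilon)/n}.$$

On the support of $\ell$, compute $\hat h=\Delta_D^{-1/2}M^\dagger b$ and $\hat g=\Delta_I^{-1/2}K(M)a$ from $\hat\theta$. Our estimator is the sample mean of
$$\ell(V)\big[\gamma^\top\hat h(V)+\hat g(Z)\{Y-\hat h(X)\}\big].$$
We have $\hat\pi^\top\hat g=\gamma$ and $|\hat g|\lesssim1/\sigma$. Since $|\hat\nu\mathbf 1-\hat\pi h|\lesssim\delta_n$, we also have $|\hat h-h|\lesssim\delta_n/\sigma\lesssim1$. Given $V$, the bracket has mean
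$$\gamma^\top h+\hat g^\top(\hat\pi-\pi)(\hat h-h)=\gamma^\top h+O(\delta_n^2\sigma^{-2}),$$
and its size is $O(1/\sigma)$. The remaining bias is thus $O(\delta_n^2J_2(\epsilon))$, and the variance is $O(J_2(\epsilon)/n)$. The bound follows from (8).

*Lower bound.* As in Lemma 1, perturb $\pi$ slightly to obtain a weak point $v_0$ of rank $q-1$ with $a(v_0)\notin\operatorname{range}M(v_0)^\top$. Keep $h_0$, and adjust $\nu$ so that $\nu\mathbf 1=\pi h_0$. This gives a distribution $P_1$ with binary $Y$ in the interior of $\mathcal S(P_0,\rho)$.

Let $w_0$ be the unit vector spanning $\ker M(v_0)$ with $a(v_0)^\top w_0>0$, and put $w=w_0-M_{11}^{-1}M_{12}w_0$. Near $v_0$, $w$ is $C^s$, $Mw=yw_0$ and $a^\top w\gtrsim1$.

Define $\psi$ by (10), using any unit $\omega_0\in\mathcal N$ and now $J=\sum_xx^{k-1}\asymp J_2(\epsilon)$. Again $nJ\gtrsim\epsilon^{-2s-4}$, so $\|\psi\|_{C^s}\lesssim\eta$. Obtain $P_2$ by the replacements
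$$h\to h+\psi\Delta_D^{-1/2}w,\qquad \nu\to\nu+q^{-1}\psi\,\Delta_I^{1/2}yw_0\mathbf 1^\top .$$
They preserve (1), so $P_2\in\mathcal S(P_0,\rho)$ for small $\eta$. Finally,
$$n\,\mathrm{KL}(P_2,P_1)\lesssim n\int\psi^2|y|^2\lesssim\eta^2,\qquad \Psi(P_2)-\Psi(P_1)=\int f\psi\,a^\top w\asymp\eta\sqrt{J/n}.$$
Conclude as in Theorem 3. ∎

**Proof of Theorem 5.** Let $\tau^2=\operatorname{Var}\chi_\epsilon(W;\hat\theta)$, and first take $P\in\mathcal P_{\rm weak}$. For $v\in\mathcal C$ with $|y|\ge C_1\epsilon$ and $C_1$ large, Lemma 5(b) gives
$$|\nabla G_\epsilon(\hat\theta(v))-\nabla G(\theta(v))|\lesssim\epsilon|y|^{-3}.$$
By (3) and (6), after enlarging $C_1$, we have $|\operatorname{Cov}(\chi_\epsilon,\varsigma\mid V)|\gtrsim|y|^{-2}$ on this set. Cauchy–Schwarz and (4) yield
$$\tau^2\gtrsim\int_{C_1\epsilon}^{x_0}x^{k-4}\,dx\asymp J_4(\epsilon).$$
With Theorem 2, this gives $\tau^2\asymp J_4(\epsilon)$. By (9), the bias is then $o(\tau/\sqrt n)$.

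By (7) and (8), $\|\chi_\epsilon\|_\infty\lesssim\epsilon^{-2}=o(\sqrt n\,\tau)$, so Lindeberg's condition holds. The same bound shows that the sample mean of $(\chi_\epsilon-\mathbb E\chi_\epsilon)^2$ has variance $O(\epsilon^{-4}\tau^2/n)=o(\tau^4)$. Hence $\hat\tau_\epsilon/\tau\to1$ in probability, and the normal limit follows.

Now let $k\ge4$ or $P\in\mathcal P_{\rm strong}$. Then $\mathbb E\sigma^{-4}<\infty$, and Lemma 5(b) gives
$$|\chi_\epsilon(W;\hat\theta)-\chi_P(W)|\lesssim\sigma^{-2}\min(1,\epsilon/\sigma).$$
The right side tends to zero in $L^2$ by dominated convergence.

The bias is $o(n^{-1/2})$. For $k\ge4$ this follows from (9). On $\mathcal P_{\rm strong}$, $\sigma$ is bounded below, so Lemma 5(b) and (7) bound the bias by a constant times $\epsilon^{s+k+1}+\delta_n^2$.

Since $\mathbb E\chi_P=\Psi(P)$, Chebyshev's inequality gives the linear expansion. The $L^2$ convergence also gives $\hat\tau_\epsilon^2\to\operatorname{Var}\chi_P$ in probability. The central limit theorem completes the proof on $\mathcal P_{\rm strong}$. ∎
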